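# Exact versus stable sampling of graph signals via local aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local aggregation is a linear combination of the values of a graph signal at one node and its neighbors. Let $\nu_k$ be the least number of such measurements that gives exact recovery of $k$-sparse signals in an arbitrary orthonormal basis, when the decoder knows the support and the sampler does not. We show that recovery under noise can require far more. Let $\rho$ be the signal-to-noise ratio after noise folding. For all $\kappa,\rho\ge1$ with $\kappa\rho\le10^{-7}k$, we construct a very large graph on which any $\kappa\nu_k$ local aggregations, with any coefficients and any decoder, miss on average 90% of the energy of a random signal that is $k$-sparse in a graph Fourier basis. Graphs of size polynomial in $k$ do the same for $\kappa=k^\alpha$ and $\rho=k^\beta$ when $\sqrt\alpha+\sqrt\beta<1$ and $k$ is large. Conversely, on every $n$-node graph with $\kappa\nu_k\le n/\ln n$, suitably placed Gaussian aggregations have relative mean squared error $O(1/\kappa+1/\rho+\sqrt{k/(\kappa\rho)})$. The worst-case tradeoff at a fixed accuracy is therefore $\kappa\rho\asymp k$.

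## I. Introduction

In compressed sensing, stability to noise costs little. Identifying a $k$-sparse vector of length $n$ takes on the order of $k$ measurements, and a further factor $\log(n/k)$ gives the restricted isometry property (RIP) [2]. On a graph, each measurement may be confined to a neighborhood. Valsesia, Fracastoro and Magli [1] studied this constraint with Gaussian coefficients. They obtain exact recovery with known support when every node enters at least $k$ measurements, and the RIP in any basis when every node enters on the order of $k\log^2k\log^2n$ measurements.

How far can these conditions be relaxed on a given graph? For exact recovery the answer is elementary: any $s\le k$ nodes must together enter at least $s$ measurements. Call the smallest number of measurements with this property $\nu_k$. The RIP theorem of [1] then gives stability with $O(k\log^2k\log^2n)\,\nu_k$ measurements. The classical theory suggests that better coefficients, or a better analysis, should remove the factor $k$.

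We show that they cannot. We use the setting of the known-support experiments in [1], where white noise of variance $\sigma^2$ is added before sampling. Write $m=\kappa\nu_k$ for the number of measurements and $\rho=m/(n\sigma^2)$ for the effective signal-to-noise ratio (SNR).

1. If $\kappa,\rho\ge1$ and $\kappa\rho\le10^{-7}k$, there is a graph on which every one-hop linear sampler chosen independently of the support has expected relative error at least $0.9$ (Theorem 1). We do not bound the size of this graph.
2. The same holds on graphs of size polynomial in $k$ when $\kappa=k^\alpha$, $\rho=k^\beta$, $\sqrt\alpha+\sqrt\beta<1$ and $k$ is large (Theorem 2). Either exponent can be arbitrarily close to 1. In particular, factors polylogarithmic in $n$ do not suffice.
3. On every graph, if $m\le n/\ln n$, the matrix of [1] on a suitable sampling set attains any fixed accuracy once $\kappa$, $\rho$ and $\kappa\rho/k$ exceed suitable constants (Theorem 3). Hence Theorem 1 is tight.

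Section II fixes the model and reviews earlier work. The graphs are built in Section III and the bounds are proved in Section IV. Section V concludes.

### Notation

Vectors and matrices are bold and real, and $[v]=\{1,\dots,v\}$. The matrix $\mathbf U_{|\mathcal S}$ consists of the columns of $\mathbf U$ indexed by $\mathcal S$. We write $\preceq$ for the positive semidefinite (PSD) order.

## II. Background

### A. Local aggregations and exact recovery

Let $\mathcal G$ be a graph with $n\ge3$ nodes, and let $\bar{\mathcal N}_i$ consist of node $i$ and its neighbors. A graph Fourier transform (GFT) basis of an undirected graph is an orthonormal eigenbasis of its Laplacian.

**Definition 1.** Let $\mathcal R$ be a multiset of $m$ nodes. A *local sampler* on $\mathcal R$ is a matrix $\mathbf\Phi\in\mathbb R^{m\times n}$ with one row for each $i\in\mathcal R$, supported on $\bar{\mathcal N}_i$. We say that this row *sees* the nodes of $\bar{\mathcal N}_i$.

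The multiplicity $g_j$ is the number of rows that see node $j$. The *Gaussian sampler* of [1] has independent entries, distributed as $N(0,1/g_j)$ in the permitted positions of column $j$.

**Definition 2.** The multiset $\mathcal R$ is *$k$-defensive* if, for every set $X$ of at most $k$ nodes, at least $|X|$ rows see some node of $X$. The least size of such a multiset is $\nu_k$.

This is the multiset version of defensive domination [3]. By Hall's theorem, it says that any set of at most $k$ nodes can be matched to distinct rows that see them. The following is the standard generic-rank argument.

**Proposition 1.** *If $\mathcal R$ is $k$-defensive and $\mathbf U$ is an orthonormal basis, then almost surely the Gaussian sampler makes $\mathbf\Phi\mathbf U_{|\mathcal S}$ injective for all $|\mathcal S|\le k$. If $\mathcal R$ is not $k$-defensive, no local sampler on $\mathcal R$ has this property for $\mathbf U=\mathbf I$.*

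*Proof.* Choose $|\mathcal S|$ nodes on which $\mathbf U_{|\mathcal S}$ is invertible, and match them to rows. Setting the matched coefficients to 1 and all others to 0 makes a maximal minor of $\mathbf\Phi\mathbf U_{|\mathcal S}$ nonzero. This minor is thus a nonzero polynomial in the coefficients, so it is almost surely nonzero. Conversely, the columns indexed by a set violating Definition 2 are linearly dependent. ∎

### B. Noise

Let $\mathbf x=\mathbf U_{|\mathcal S}\hat{\mathbf x}$, where $1\le|\mathcal S|\le k$ and $\hat{\mathbf x}$ is standard Gaussian. We observe
$$\mathbf y=\mathbf\Phi(\mathbf x+\mathbf n),\qquad \mathbf n\sim N(0,\sigma^2\mathbf I).$$
The decoder knows $\mathbf\Phi$, $\mathbf U$, $\mathcal S$ and $\sigma$. For a PSD matrix $\mathbf J$, put
$$\operatorname{err}(\mathbf J)=\frac1{|\mathcal S|}\operatorname{tr}\big(\mathbf I+\mathbf U_{|\mathcal S}^T\mathbf J\mathbf U_{|\mathcal S}\big)^{-1}.$$

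By Gaussian conditioning, the least mean squared error of any decoder, divided by $\mathbb E\|\mathbf x\|^2$, is $\operatorname{err}(\sigma^{-2}\mathbf P)$. Here $\mathbf P$ is the orthogonal projector onto the row space of $\mathbf\Phi$, so no normalization of $\mathbf\Phi$ is involved. If white noise is instead added after sampling, the relative error is $\operatorname{err}(\sigma^{-2}\mathbf\Phi^T\mathbf\Phi)$.

We call $m/(n\sigma^2)$ the *effective SNR*. The factor $m/n$ accounts for noise folding [4]: at effective SNR $\rho$, a dense Gaussian matrix with $m\gg k$ has error close to $1/(1+\rho)$.

**Lemma 1.** *Let $\mathbf J$ and $\mathbf M$ be PSD. Suppose $\mathbf x^T\mathbf J\mathbf x\le\mathbf x^T\mathbf M\mathbf x$ on a subspace of codimension at most $t$ in the range of $\mathbf U_{|\mathcal S}$. Then*
$$|\mathcal S|\,(1-\operatorname{err}(\mathbf J))\le t+\operatorname{tr}(\mathbf U_{|\mathcal S}^T\mathbf M\mathbf U_{|\mathcal S}).$$

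*Proof.* The left side is $\sum_i\lambda_i/(1+\lambda_i)$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\mathbf U_{|\mathcal S}^T\mathbf J\mathbf U_{|\mathcal S}$. The first $t$ terms are at most 1 each. By the Courant–Fischer theorem, $\lambda_{t+i}$ is at most the $i$-th eigenvalue of $\mathbf U_{|\mathcal S}^T\mathbf M\mathbf U_{|\mathcal S}$. ∎

### C. Related work

The RIP theorem of [1] extends that of Eftekhari et al. [5] for block diagonal matrices. Bourgain, Dirksen and Nelson [6] give sufficient conditions when the sparsity pattern is itself random. Wang et al. [7] study a different constraint, in which measurements are sums over connected subgraphs.

Nelson and Nguyen [8] show that RIP matrices with few rows cannot have very sparse columns. Guruswami, Manohar and Mosheiff [9] find nearly sparse vectors in the kernels of sparse random matrices. Both obstructions concern the worst vector for a given matrix. Ours concerns a typical vector on a support drawn independently of the matrix, and it holds for every choice of coefficients. We know of no earlier polynomial separation of this kind between exact and stable local sampling.

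The closest combinatorial work is that of Assadi et al. [10]. Their matching contractors are bipartite graphs that cannot be sparsified without harming load balancing, and our use of a product structure is related to their construction. The additional difficulty here is that *every* set of $k$ nodes must be matchable. Lemma 2 uses the deletion method for locally sparse hypergraphs, as in Brown, Erdős and Sós [11]. To treat ill-conditioned samplers we use a reweighting lemma of Cohen et al. [12].

## III. Construction of the graph

In the simplest case, the graph consists of sensors and hubs, and each sensor is linked to about $r$ hubs. For almost every sensor and each of its links, there is a set of $k$ sensors containing it that all share its other hubs. The shared hubs take too few measurements to resolve $k$ unknowns, so only the remaining link is useful. That link is enough for exact recovery. However, a sampler that does not know the support must divide the weight of the sensor among all its links, and it loses a factor $r$ in SNR.

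We first build this structure as a hypergraph. We then take products, which keeps the size polynomial in $k$, and finally turn the result into a graph.

### A. A hypergraph with stars in every direction

In an *$r$-partite hypergraph*, the vertices form $r$ classes and each edge has one vertex in each class. For a set $K$ of edges, let $\Gamma(K)$ be their union. Given $q$, an *$s$-star* is a set of $q$ edges that agree outside class $s$.

We will twice use the following estimate. Consider $u$ independent random maps on an $h$-element set, each sending every point independently to a uniform element of a set of size $v$. Their *defect* is $uh$ minus the size of the union of their images. Exposing the images one at a time gives
$$\mathbb P[\text{defect}\ge t]\le\binom{uh}{t}\Big(\frac{uh}{v}\Big)^t.\tag{1}$$
Restricting the maps to subsets of their domains cannot increase the number of repeated images.

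**Lemma 2.** *For all integers $r\ge1$, $q\ge2$ and all $0<\varepsilon<1$, there is a finite nonempty $r$-partite hypergraph such that:*

1. *$|\Gamma(K)|\ge|K|^{1-\varepsilon}+r-1$ for every nonempty set $K$ of edges;*
2. *for each $s\in[r]$, all but at most an $\varepsilon$ fraction of the edges can be partitioned into $s$-stars.*

*Proof.* For $r=1$, take $q$ one-vertex edges. Now suppose a hypergraph with $h$ vertices and edge set $E$ works for $r$. For large $v$, draw $N=\lceil2q/\varepsilon\rceil v^r$ independent maps $\pi_c$. Each sends every vertex of class $s$ independently and uniformly into $\{s\}\times[v]$.

Call a set of $u\le|E|^{1/\varepsilon}$ maps *bad* if its defect exceeds $r(u-1)$. By (1), the expected number of bad sets is
$$\sum_uO\big(N^uv^{-r(u-1)-1}\big)=O(v^{r-1}),$$
with constants independent of $v$. For large $v$ we can therefore fix an outcome with at most $N/2$ bad sets. Delete one map from each. The case $u=1$ shows that the surviving maps are injective.

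The new hypergraph has the surviving indices $c$ as its class $r+1$. Its edges are $\pi_c(f)\cup\{c\}$ for $f\in E$.

Let a set $K$ of new edges involve $u$ maps, with corresponding nonempty sets $K_c\subseteq E$. If $u\le|E|^{1/\varepsilon}$, then
$$|\Gamma(K)|\ge u+\sum_c\big(|K_c|^{1-\varepsilon}+r-1\big)-r(u-1)\ge|K|^{1-\varepsilon}+r.$$
Otherwise $|K|^{1-\varepsilon}\le(u|E|)^{1-\varepsilon}\le u$, while $|\Gamma(K)|\ge u+r$. This proves the first property.

For $s\le r$, the second property is inherited within each copy. For $s=r+1$, group the edges by their first $r$ vertices and cut each group into sets of size $q$. There are at most $v^r$ groups, so at most $qv^r\le\varepsilon N/2$ edges are left over, out of at least $N/2$. ∎

### B. Products

Fix $0<\varepsilon<1/2$ and integers $q\ge r\ge6$, $d\ge b\ge1$ and $k\ge q^d$. Let $(V_0,E_0)$ be the hypergraph of Lemma 2. It does not depend on $d$, $b$ or $k$ once $q,r,\varepsilon$ are fixed.

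Its $d$-th power has vertex set $V=V_0^d$, and its edge set $E$ consists of the products $f_1\times\cdots\times f_d$ with $f_l\in E_0$. Each edge has $r^d$ vertices. The *type* of a vertex is the list of the classes of its coordinates, an element of $[r]^d$. Put
$$\tau=2^dk^{2\varepsilon}(r/q)^{d-b+1},\qquad\eta=2^dr^{-b}.\tag{2}$$

**Lemma 3.** *Every $K\subseteq E$ satisfies $|\Gamma(K)|\ge|K|^{1-\varepsilon}$. Moreover, there is a random pair $K\subseteq E$, $T\subseteq V$ with $1\le|K|\le k$ and $|T|\le\tau|K|$ such that, for every $f\in E$ and $i\in f$,*
$$\mathbb E\frac{\mathbf 1\{f\in K\}}{|K|}\le\frac2{|E|},\qquad\mathbb E\frac{\mathbf 1\{f\in K,\ i\notin T\}}{|K|}\le\frac{2\eta}{|E|}.\tag{3}$$

*Proof.* Write $p=1-\varepsilon$. We prove the first claim by induction on $d$, the case $d=1$ being Lemma 2. For $f\in E_0$, let $K_f$ be the fiber of $K$ with first factor $f$, and set $F(f)=|K_f|^p$. Then
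$$|\Gamma(K)|\ge\sum_{i\in V_0}\max_{f\ni i}F(f)=\int_0^\infty|\Gamma(\{F>t\})|\,dt\ge\int_0^\infty\|\mathbf 1_{\{F>t\}}\|_{1/p}\,dt\ge\|F\|_{1/p}=|K|^p.$$
The three inequalities use the induction hypothesis, Lemma 2 and Minkowski's inequality, in that order.

For the second claim, fix for each class $s$ a partition of $E_0$ into $s$-stars and at most $\varepsilon|E_0|$ singletons. Draw $(f_1,\dots,f_d)\in E_0^d$ and $\mathbf s\in[r]^d$ uniformly and independently. Let $K_l$ be the part containing $f_l$ in the partition for class $s_l$, and put $K=K_1\times\cdots\times K_d$. Let $T$ consist of the vertices of $\Gamma(K)$ whose type agrees with $\mathbf s$ in fewer than $b$ positions.

For fixed $\mathbf s$, the possible sets $K$ partition $E$, and each is drawn with probability $|K|/|E|$. Thus the first expectation in (3), conditional on $\mathbf s$, equals $1/|E|$. If $f\in K$ and $i\in f\setminus T$, the type of $i$ agrees with $\mathbf s$ in at least $b$ positions. This event depends only on $\mathbf s$ and has probability at most $\binom db r^{-b}\le\eta$. So (3) holds at this stage without the factors 2.

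Now condition on the event that at most $2\varepsilon d$ of the $K_l$ are singletons. By Markov's inequality this has probability at least $1/2$, so (3) holds after conditioning. We also have $q^dk^{-2\varepsilon}\le|K|\le q^d$. Each $\Gamma(K_l)$ has at most $q$ vertices in class $s_l$ and $r-1$ outside it. Therefore
$$|T|\le\sum_{u<b}\binom du q^ur^{d-u}\le2^dq^{b-1}r^{d-b+1}\le\tau|K|.\qquad∎$$

### C. The graph and its basis

The vertex classes above have very different sizes, and a sampler could exploit this by concentrating on a small class. We prevent it by superimposing many copies on one set of hubs. Let $h=|V|$ and $v=(100kh)^6$.

**Lemma 4.** *There are $v^2$ maps $\pi_c:V\to[v]$ such that:*

1. *any $u\le k$ of them have defect at most $3u$;*
2. *for each $i\in V$ and $a\in[v]$, at most $2v$ of them send $i$ to $a$;*
3. *any two distinct elements of $[v]$ lie together in the images of at most $\sqrt v$ of them.*

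*Proof.* Choose the maps uniformly and independently. By (1) and $\binom{uh}{3u}\le h^{3u}$, the first property fails with probability at most $\sum_{u\ge1}(k^3h^6/v)^u$. By the Chernoff bound, the second fails with probability at most $hv\,e^{-v/3}$. An image contains a given pair with probability at most $h^2/v^2$, so the third fails with probability at most $v^2(eh^2/\sqrt v)^{\sqrt v}$. Each of these bounds is below $1/10$. ∎

The graph $\mathcal G$ has $v$ *hubs*, identified with $[v]$ and joined in a path. For each map $\pi_c$ and each $f\in E$, it has two *twin sensors* $(c,f,+)$ and $(c,f,-)$, both adjacent to exactly the hubs in $\pi_c(f)$. The graph is connected. If $\mathcal L$ is the set of sensors, then
$$|\mathcal L|=2v^2|E|,\qquad n\le2|\mathcal L|=4(100k)^{12}\big(|V_0|^{12}|E_0|\big)^d.\tag{4}$$

The vector with entries $\pm1/\sqrt2$ on a pair of twins and zero elsewhere is an eigenvector of the Laplacian. These vectors are orthonormal, and we extend them to a GFT basis $\mathbf U$.

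**Lemma 5.** *This graph has $\nu_k\le6k^\varepsilon v$.*

*Proof.* Let $X$ be a set of at most $k$ sensors. It involves $u\le k$ maps, with nonempty edge sets $K_c$ satisfying $\sum_c|K_c|\ge|X|/2$. Each $\Gamma(K_c)$ has at least $r^d\ge6$ vertices, and at least $k^{-\varepsilon}|K_c|$ by Lemma 3. By Lemma 4, the number of hubs adjacent to $X$ is at least
$$\sum_c|\Gamma(K_c)|-3u\ge\frac12\sum_c|\Gamma(K_c)|\ge\frac{|X|}{4k^\varepsilon}.$$
Take $\lceil4k^\varepsilon\rceil$ copies of each hub to serve the sensors, and one more copy to serve the hub itself. The resulting multiset is $k$-defensive. ∎

## IV. Theoretical analysis

### A. Lower bound

**Definition 3.** A connected undirected graph is *$(k,\kappa,\rho)$-hard* if $\kappa\nu_k\le n/\ln n$ and it has a GFT basis $\mathbf U$ and a random support $\mathcal S$, with $1\le|\mathcal S|\le k$, for which the following holds. Every local sampler with $m\le\kappa\nu_k$ rows satisfies
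$$\mathbb E_{\mathcal S}\operatorname{err}(\sigma^{-2}\mathbf P)\ge0.9\qquad\text{whenever}\qquad\frac m{n\sigma^2}\le\rho.$$

The sampler may depend on $\mathbf U$, on $\sigma$ and on the law of $\mathcal S$. By conditioning, the bound also covers random samplers independent of $\mathcal S$. The requirement $\kappa\nu_k\le n/\ln n$ places hard graphs within the range of Theorem 3.

**Theorem 1.** *If $\kappa,\rho\ge1$ and $\kappa\rho\le10^{-7}k$, then a $(k,\kappa,\rho)$-hard graph exists.*

**Theorem 2.** *Let $\alpha,\beta>0$ with $\sqrt\alpha+\sqrt\beta<1$. There is $C=C(\alpha,\beta)$ such that, for all sufficiently large $k$, a $(k,k^\alpha,k^\beta)$-hard graph with at most $k^C$ nodes exists.*

The proof needs the following known result, which we state for columns rather than rows.

**Lemma 6** (Lemma 1 in [12]). *For every matrix $\mathbf A$ with $m$ rows and every $\zeta>0$, there is a diagonal matrix $\mathbf W$ with entries in $[0,1]$, at most $m/\zeta$ of its diagonal entries different from 1, such that the orthogonal projector onto the row space of $\mathbf A\mathbf W$ has all diagonal entries at most $\zeta$.*

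*Proof of Theorems 1 and 2.* We show that the graph of Section III is $(k,\kappa,\rho)$-hard whenever
$$\kappa k^\varepsilon\tau\le10^{-3},\qquad\rho\eta\le10^{-3},\tag{5}$$
and we choose the parameters at the end.

By (2), both $1/\tau$ and $1/\eta$ are at most $k$. So (5) and Lemma 5 give
$$\rho\le k,\qquad m\le\kappa\nu_k\le6\kappa k^\varepsilon v\le kv.\tag{6}$$
Since $n\ge v^2$, we also have $n/\ln n\ge v^{3/2}/2\ge kv$, as Definition 3 requires. Fix a local sampler $\mathbf\Phi$, and let $m_a$ be its number of rows at hub $a$.

*Step 1: removing influential sensors.* Set to zero the columns of all hubs and of all sensors in $\mathcal R$. This makes every row placed at a sensor vanish. Then apply Lemma 6 with $\zeta=200m/|\mathcal L|$.

Together, these operations multiply $\mathbf\Phi$ on the right by a diagonal matrix $\mathbf W$ with entries in $[0,1]$. Its diagonal equals 1 on all sensors outside a set $Z\subseteq\mathcal L$ with
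$$|Z|\le m+|\mathcal L|/200.$$
The projector $\mathbf P'$ onto the row space of $\mathbf\Phi\mathbf W$ has diagonal entries at most $\zeta$.

If $\mathbf x$ is supported on $\mathcal L\setminus Z$, then $\mathbf\Phi\mathbf W\mathbf P'\mathbf x=\mathbf\Phi\mathbf W\mathbf x=\mathbf\Phi\mathbf x$. The shortest vector with the same measurements as $\mathbf x$ is $\mathbf P\mathbf x$. Hence
$$\|\mathbf P\mathbf x\|\le\|\mathbf W\mathbf P'\mathbf x\|\le\|\mathbf P'\mathbf x\|.\tag{7}$$

*Step 2: different hubs are almost orthogonal.* Let the rows of $\mathbf B_a$ be an orthonormal basis for the span of the rows of $\mathbf\Phi\mathbf W$ at hub $a$. Stack these matrices into $\mathbf B$, which has the same row space as $\mathbf\Phi\mathbf W$.

Let $w_{aj}$ be the squared norm of column $j$ of $\mathbf B_a$. It is zero unless $j$ is a sensor adjacent to $a$, and
$$w_{aj}\le P'_{jj}\le\zeta,\qquad\sum_{a,j}w_{aj}\le m.$$

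By Lemma 4, two hubs share at most $\Delta=2|E|\sqrt v=|\mathcal L|v^{-3/2}$ sensors. Each sensor has at most $r^d\le k$ hubs. Writing $\mathbf B_a\mathbf B_{a'}^T$ as a sum of rank-one terms over the shared sensors and applying Cauchy–Schwarz gives
$$\|\mathbf B\mathbf B^T-\mathbf I\|_F^2=\sum_{a\ne a'}\|\mathbf B_a\mathbf B_{a'}^T\|_F^2\le\Delta\sum_j\Big(\sum_aw_{aj}\Big)^2\le\Delta k\zeta m=200km^2v^{-3/2}.$$

Let $\mathbf Q$ project onto the right singular vectors of $\mathbf B$ whose squared singular values lie in $(0,1/2)$. Each of these contributes at least $1/4$ to the left side. Therefore
$$\mathbf P'\preceq2\mathbf B^T\mathbf B+\mathbf Q,\qquad\operatorname{tr}\mathbf Q\le800km^2v^{-3/2}.\tag{8}$$

*Step 3: the random support.* Draw $(K,T)$ from Lemma 3 and, independently, a uniform map index $c$. Let $\mathcal S$ index the basis vectors of the twin pairs $(c,f,\pm)$ with $f\in K$, so that $|\mathcal S|=|K|$. This distribution does not depend on $\mathbf\Phi$.

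Let $X$ be the set of these $2|K|$ sensors, and let $Y=\pi_c(T)$. For a sensor $j$ and an adjacent hub $a$, (3) gives
$$\mathbb E\frac{\mathbf 1\{j\in X\}}{|K|}\le\frac4{|\mathcal L|},\qquad\mathbb E\frac{\mathbf 1\{j\in X,\ a\notin Y\}}{|K|}\le\frac{4\eta}{|\mathcal L|}.\tag{9}$$
For the second bound, write $j=(c',f,\pm)$ and fix $i\in f$ with $\pi_{c'}(i)=a$. The event then implies $c=c'$, $f\in K$ and $i\notin T$.

The second property in Lemma 4 gives $\mathbb E\,m_{\pi_c(i)}\le2m/v$ for every $i\in V$. Since $|T|\le\tau|K|$, it follows that
$$\mathbb E\frac1{|K|}\sum_{a\in Y}m_a\le\frac{2\tau m}v.\tag{10}$$

*Step 4: the recovered energy.* Consider the signals in the range of $\mathbf U_{|\mathcal S}$ that vanish on $Z$ and satisfy $\mathbf B_a\mathbf x=0$ for all $a\in Y$. They form a subspace of codimension at most $|X\cap Z|+\sum_{a\in Y}m_a$. By (7) and (8), Lemma 1 applies with $\mathbf J=\sigma^{-2}\mathbf P$ and
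$$\mathbf M=\sigma^{-2}\Big(2\sum_{a\notin Y}\mathbf B_a^T\mathbf B_a+\mathbf Q\Big).$$

The columns of $\mathbf U_{|\mathcal S}$ are orthonormal and supported on $X$, so the trace in Lemma 1 is at most $\sum_{j\in X}M_{jj}$. Dividing by $|K|$ and using (9) and (10), we obtain
$$1-\mathbb E\operatorname{err}(\sigma^{-2}\mathbf P)\le\frac{4|Z|}{|\mathcal L|}+\frac{2\tau m}v+\frac{8\eta m+4\operatorname{tr}\mathbf Q}{\sigma^2|\mathcal L|}.$$

We have $\sigma^{-2}\le\rho n/m\le2\rho|\mathcal L|/m$. By (6) and (8), the right side is therefore at most
$$0.02+\frac{2k}v+12\kappa k^\varepsilon\tau+16\rho\eta+\frac{6400k^3}{\sqrt v}.$$
This is below $0.1$, by (5) and $\sqrt v\ge10^6k^3$. So (5) implies hardness.

*Step 5: parameters.* For Theorem 1, take
$$d=b=1,\qquad q=k,\qquad r=\lceil2000\rho\rceil,\qquad\varepsilon=\frac1{3\log_2k}.$$
Then $6\le r\le q$, $\rho\eta=2\rho/r\le10^{-3}$, and $\kappa k^\varepsilon\tau=4\kappa r/k\le8004\,\kappa\rho/k<10^{-3}$.

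For Theorem 2, fix a rational $\theta$ with $\sqrt\beta<\theta<1-\sqrt\alpha$. Choose $\varepsilon$ and an integer $z$ such that $\theta z\ge3$ is an integer and
$$3\varepsilon+1/z<(1-\theta)^2-\alpha,\qquad1/z<\theta^2-\beta.$$
Set $q=2^z$, $r=2^{\theta z}$, $d=\lfloor\log_qk\rfloor$ and $b=\lceil\theta d\rceil$. Since $q^d\ge k/q$ and $d-b+1\ge(1-\theta)d$,
$$k^\varepsilon\tau\le k^{3\varepsilon+1/z}(k/q)^{-(1-\theta)^2},\qquad\eta\le k^{1/z}(k/q)^{-\theta^2}.$$
Thus (5) holds with $\kappa=k^\alpha$ and $\rho=k^\beta$ for all large $k$. The hypergraph $(V_0,E_0)$ depends only on $\alpha$ and $\beta$, so (4) gives $n\le k^C$. ∎

### B. Matching upper bound

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $\mathcal G$ be any graph, and let $\kappa\ge2$ be an even integer with $m=\kappa\nu_k\le n/\ln n$. Then there is a multiset of $m$ nodes whose Gaussian sampler satisfies*
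$$\mathbb E_{\mathbf\Phi}\operatorname{err}(\sigma^{-2}\mathbf P)\le c_0\Big(\frac1\kappa+\frac1\rho+\sqrt{\frac k{\kappa\rho}}\Big),\qquad\rho=\frac m{n\sigma^2},$$
*for every orthonormal basis, every support of size at most $k$ and every $\sigma>0$.*

Other values of $\kappa\ge2$ can be rounded down at the cost of a constant factor.

We use a bound of Bandeira and van Handel [13, Theorem 3.1]. If an $m\times n$ matrix with $m\le n$ has independent centered Gaussian entries with variances $w_{ij}$, its expected operator norm is at most an absolute constant times
$$\max_i\Big(\sum_jw_{ij}\Big)^{1/2}+\max_j\Big(\sum_iw_{ij}\Big)^{1/2}+\max_{i,j}\sqrt{w_{ij}\ln n}.\tag{11}$$
We also need a weighted form of Proposition 1, which we prove by a standard leave-one-out calculation.

**Lemma 7.** *Let $\mathbf\Phi$ have independent centered Gaussian entries with variances $w_{ij}$, and let $\gamma,\omega>0$. Suppose that*
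$$\sum_i\min\Big(1,\ \gamma\sum_{j\in X}w_{ij}\Big)\ge\omega|X|\qquad\text{for all }|X|\le k.\tag{12}$$
*Then $\mathbb E\operatorname{err}(\gamma\mathbf\Phi^T\mathbf\Phi)\le4/\omega$ for every orthonormal basis and every support of size at most $k$.*

*Proof.* The function $\Theta(\mathbf z)=\sum_i\min(1,\gamma\sum_jw_{ij}z_j)$ is concave. The vertices of the polytope $\{\mathbf z\in[0,1]^n:\sum_jz_j\le k\}$ are indicators of sets of size at most $k$. So (12) gives $\Theta(\mathbf z)\ge\omega\sum_jz_j$ throughout this polytope.

Let $\boldsymbol\psi_i^T$ be the rows of $\mathbf\Phi\mathbf U_{|\mathcal S}$, and set
$$\mathbf M=\Big(\mathbf I+\gamma\sum_i\boldsymbol\psi_i\boldsymbol\psi_i^T\Big)^{-1},\qquad z_j=(\mathbf U_{|\mathcal S}\mathbf M\mathbf U_{|\mathcal S}^T)_{jj}.$$
Then $\mathbf z$ lies in the polytope and $\sum_jz_j=\operatorname{tr}\mathbf M$. Define $\mathbf M_i\succeq\mathbf M$ in the same way with row $i$ omitted, and let $\xi_i=\gamma\boldsymbol\psi_i^T\mathbf M_i\boldsymbol\psi_i$. The Sherman–Morrison formula gives
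$$\sum_i\frac{\xi_i}{1+\xi_i}=\operatorname{tr}(\mathbf I-\mathbf M)\le|\mathcal S|.$$

Given the other rows, $\xi_i$ is a PSD quadratic form in a Gaussian vector. Its conditional mean satisfies $\mu_i\ge\gamma\sum_jw_{ij}z_j$, and its conditional second moment is at most $3\mu_i^2$. By Cauchy–Schwarz, the conditional mean of $\xi_i/(1+\xi_i)$ is at least
$$\frac{\mu_i}{1+3\mu_i}\ge\frac14\min(1,\mu_i).$$
Summing over $i$ yields $|\mathcal S|\ge\frac14\mathbb E\,\Theta(\mathbf z)\ge\frac\omega4\mathbb E\operatorname{tr}\mathbf M$. ∎

*Proof of Theorem 3.* Take $\kappa/2$ copies of a smallest $k$-defensive multiset. Add $m/2$ further nodes, with repetitions allowed, chosen to maximize $\sum_j\ln g_j$.

We first bound $\|\mathbf\Phi\|$. Define the load of node $i$ as $\ell_i=\sum_{j\in\bar{\mathcal N}_i}1/g_j$. The loads of all rows sum to $n$, so some added node $i'$ has $\ell_{i'}\le2n/m$. Every node that it sees has $g_j\ge2$, so removing it lowers the objective by at most $(2\ln2)\ell_{i'}$. Inserting any node $i$ afterwards raises the objective by at least $(\ln2)\ell_i$. Maximality gives $\ell_i\le4n/m$ for all $i$.

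The variances thus have row sums at most $4n/m$ and column sums 1, and $\ln n\le n/m$. By (11) and Gaussian concentration, $\|\mathbf\Phi\|^2\le c_1n/m$ with probability at least $1-1/n$, for an absolute constant $c_1$. On this event,
$$\sigma^{-2}\mathbf P\succeq\gamma\mathbf\Phi^T\mathbf\Phi,\qquad\gamma=\rho/c_1.$$

It remains to verify (12). Let $|X|\le k$ and $g^*=\sqrt{\kappa\gamma k/2}$.

Suppose first that at least half of the nodes of $X$ have $g_j\le g^*$. Hall's theorem, applied in each copy, assigns $\kappa/2$ rows to each of these nodes, with no row used twice. The left side of (12) is then at least $\frac{|X|}2\cdot\frac\kappa2\min(1,\gamma/g^*)$.

Otherwise, let $X'$ be the set of nodes of $X$ with $g_j>g^*$. The sums $t_i=\sum_{j\in X'}w_{ij}$ are at most $k/g^*$ and add up to $|X'|\ge|X|/2$. Since $\min(1,\gamma t_i)\ge t_i\min(\gamma,g^*/k)$, the left side of (12) is at least $\frac{|X|}2\min(\gamma,g^*/k)$.

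In both cases (12) holds with
$$\omega=\tfrac12\min\Big(\kappa/2,\ \gamma,\ \sqrt{\kappa\gamma/(2k)}\Big).$$
The function $\operatorname{err}$ is at most 1 and is decreasing in the PSD order. By Lemma 7, the expected error is at most $4/\omega+1/n$. Finally, $1/n\le1/\kappa$. ∎

### C. Discussion

*Noise after sampling.* The same graphs are hard for $\mathbf y=\mathbf\Phi\mathbf x+\mathbf n$ when $\|\mathbf\Phi\|_F^2\le n$ and $\sigma^{-2}\le\rho$. Steps 1 and 2 are then unnecessary. Let $Z$ be the set of sensors in $\mathcal R$, let $\mathbf B_a$ be the rows of $\mathbf\Phi$ at hub $a$, and use $\mathbf M=\sigma^{-2}\sum_{a\notin Y}\mathbf B_a^T\mathbf B_a$ in Step 4. By (9), the trace term is at most $8\rho\eta$.

In this model, the weighted condition (12) is also necessary on every graph, up to constants. Carefully designed coefficients therefore gain only a constant factor over independent Gaussian ones with suitable variances.

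**Corollary 1.** *Suppose a local sampler $\mathbf\Phi=(\varphi_{ij})$ has $\operatorname{err}(\sigma^{-2}\mathbf\Phi^T\mathbf\Phi)\le1/2$ for $\mathbf U=\mathbf I$ and all supports of size at most $k$. Stack $t$ independent matrices with independent $N(0,\varphi_{ij}^2)$ entries. With noise of variance $\sigma^2$ added after sampling, the resulting local sampler has expected error at most $8/t$, in every orthonormal basis and for every support of size at most $k$.*

*Proof.* For $|X|\le k$, call row $i$ heavy if $\sum_{j\in X}\varphi_{ij}^2>\sigma^2$. Apply Lemma 1 on the kernel of the heavy rows, with $\mathbf M$ formed from the other rows. This gives
$$|X|/2\le\sum_i\min\Big(1,\ \sigma^{-2}\sum_{j\in X}\varphi_{ij}^2\Big).$$
Lemma 7 now applies to the stacked matrix with $\gamma=\sigma^{-2}$ and $\omega=t/2$. ∎

*Concentrators.* A bipartite graph is a $k$-concentrator if every set of at most $k$ inputs can be matched to outputs. The construction shows that such a graph need not contain any sparse subgraph with even approximately the same property.

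**Corollary 2.** *Let $\alpha,\beta>0$ with $\sqrt\alpha+\sqrt\beta<1$. For all large $k$ there is a $k$-concentrator of size polynomial in $k$ with the following property. In every spanning subgraph of average input degree at most $k^\beta$, some nonempty set $K'$ of at most $k$ inputs has at most $k^{-\alpha}|K'|$ neighbors.*

*Proof.* Use the parameters of Theorem 2. Take $E$ as inputs and $\lceil k^\varepsilon\rceil$ copies of each vertex of $V$ as outputs, joined by incidence. This is a $k$-concentrator by Lemma 3 and Hall's theorem.

In the subgraph, the expected fraction of $K$ that keeps a link to a copy of a vertex outside $T$ is at most $2\eta k^\beta<1/2$, by (3) and (5). So for some outcome, a set $K'\subseteq K$ with $|K'|\ge|K|/2$ keeps no such link. It has at most $2k^\varepsilon|T|\le4k^\varepsilon\tau|K'|\le k^{-\alpha}|K'|$ neighbors. ∎

*Limits of the results.* For graphs of polynomial size, Theorems 2 and 3 meet at the endpoints $(\alpha,\beta)=(1,0)$ and $(0,1)$. We do not settle the region between the curves $\sqrt\alpha+\sqrt\beta=1$ and $\alpha+\beta=1$. Theorem 3 concerns known support and a fixed target accuracy, and its proof does not give an efficient way to choose the sampling set.

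## V. Conclusions

The number of local aggregations needed for exact recovery is determined by a matching condition, but this condition does not govern recovery under noise. In the worst case over graphs, a fixed accuracy requires the product of the oversampling factor and the effective SNR to be of order $k$, even when the decoder knows the support. The Gaussian aggregations of [1], placed on a suitable sampling set, attain this tradeoff when $m\le n/\ln n$. The factor $k$ by which the stability guarantee of [1] exceeds $\nu_k$ cannot in general be replaced by a smaller power of $k$, even on graphs of polynomial size.
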